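\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf\Large Influencing a Polarized Legislature:\\[2pt] A Short Proof and a Sharp Threshold}

\bigskip\bigskip
ABSTRACT
\end{center}

\noindent Does polarization help an interest group that buys votes in a connected legislature? We give a short proof of the answer in the two-party model of Das Chaudhury, Leister and Rai (2023). We keep their assumptions: voting probabilities are interior, network effects are weak, and in the model with affective polarization there are no cross-party links and affective polarization lies below an explicit bound. An influence-weighted sum over each party reduces the voting stage to two equations, and the comparative statics follow without differentiating the optimal investments. When utility from payments is nonnegative, as the original proof implicitly assumes, we also obtain a converse. Affective polarization benefits the interest group, relative to its absence, exactly when the party aligned with the group is strictly more influential, ideological polarization exceeds an explicit threshold, and affective polarization exceeds a unique cutoff. In particular, with such utilities the second case of their Proposition 5(d) never occurs.

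\bigskip\hrule

\section{Introduction}

A payment to one legislator also moves the votes of those who like to vote with her. Battaglini and Patacchini (2018) show how this shapes the spending of interest groups. Das Chaudhury, Leister and Rai (2023), henceforth DLR, add two parties and two kinds of polarization. Ideological polarization is the cost of voting against one's party. Affective polarization is the cost of voting with a member of the other party.

The main result of DLR is their Proposition 5, which extends their baseline Proposition 2.\footnote{Statement numbers, and all our remarks about DLR, refer to the text of arXiv:2205.07486. Their results on adding links to the network are not our subject.} It says that ideological polarization helps the interest group exactly when its allied party is the more influential one, and that affective polarization magnifies this effect. It also says that a little affective polarization hurts the group, and gives two cases in which a large amount helps.

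The proof in DLR inverts a partitioned $n\times n$ matrix and studies how each legislator's influence varies with affective polarization. It then differentiates the optimal investments, eliminates their derivatives with a Lagrange multiplier, and proceeds by cases. We show that these steps can be dropped. Summing the voting equations over each party, with influence as weights, leaves two equations in two unknowns. The effects of ideological polarization can be read off their solution. The effect of low affective polarization follows from one inequality, and that of high affective polarization from one substitution.

Our Proposition 2 proves all four parts of their result, under their standing assumptions and with their thresholds. Two points about the statement need care. First, the claim about low affective polarization requires a sign condition on the utility from payments. DLR use $u(0)=0$ without listing it, and the claim is false if the level of $u$ is unrestricted. We assume $u(0)\ge0$ for this part only.

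Second, one of the two favorable cases in DLR has the opposing party more influential and ideological polarization below a threshold. We prove this implication, but the threshold is never positive when $u(0)\ge 0$. Proposition 3 shows that for such utilities every admissible positive level of affective polarization then hurts the group. So this case, read as asserting that a positive threshold exists, is false. Proposition 3 also shows that the threshold in the other case is exact.

\head{Related literature.} The model, the closed form for the vote share, and the two thresholds are due to DLR, whose proof is the only earlier one we know. Our way of summing the voting equations adapts a familiar idea. Ballester, Calv\'o-Armengol and Zenou (2006) show that with local complementarities and a uniform global substitution term, equilibrium actions are proportional to the centralities of Bonacich (1987). Here there is one such term for each party. Golub (2018) gives an exposition of centrality as the effect of one agent's incentives on aggregate activity. For the converse we use the standard fact that a maximum of affine functions is convex. No result from these papers is assumed below.

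\section{Baseline model}

There are $n$ legislators, divided into two nonempty parties $F$ and $A$. We write $P$ for either party and $P'$ for the other. Each legislator votes for policy $f$ or policy $a$. Party $F$ and an interest group favor $f$, and party $A$ favors $a$. A directed network $\G=[g_{ij}]$, with $g_{ij}\in[0,1]$ and $g_{ii}=0$, records how much $i$ values voting with $j$.

\subsection{Objective of legislators}

Legislator $i$ is promised $m_i$ if she votes for $f$. Her resource-utility $u_i(m_i)$ is continuous, strictly increasing and strictly concave. We do not need it to be differentiable. Let $\sigma>0$ denote ideological polarization, and put $\sigma_F=\sigma$ and $\sigma_A=-\sigma$. The gain to $i\in P$ from voting for $f$ rather than $a$ is
\begin{equation}\label{gain}
u_i(m_i)+\sigma_P+\delta\sum_j g_{ij}(2v_j-1)+\epsilon_i .
\end{equation}
Here $\delta>0$, and $v_j\in\{0,1\}$ indicates that $j$ votes for $f$. The shocks $\epsilon_i$ are private, independent, and uniform on $[-\frac1{2\theta},\frac1{2\theta}]$.

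Let $q_i$ be the probability that $i$ votes for $f$, and define $x_i=(q_i-\frac12)/\theta$ and $\beta=2\delta\theta$. If the expectation of \eqref{gain} is $y+\epsilon_i$, then $i$ votes for $f$ with probability $\frac12+\theta y$, provided this number lies in $[0,1]$. The voting equations are therefore
\begin{equation}\label{vote0}
x_i-\beta\sum_j g_{ij}x_j=u_i(m_i)+\sigma_P\qquad(i\in P).
\end{equation}

\subsection{Objective of the interest group}

Before the shocks are drawn, the group chooses $\m\ge0$ with $\sum_i m_i\le M$, where $M>0$. All maxima below are over this compact convex set. The group maximizes the expected vote share
\[
\Q=\sum_i q_i=\frac n2+\theta(X_F+X_A),\qquad\text{where } X_P=\sum_{i\in P}x_i .
\]
An equilibrium is an optimal $\m$ together with the voting probabilities it induces. Its value is denoted by $\Q^*$. We maintain two assumptions from DLR.

\head{[Assumption 1]} At all parameter values being compared, and for every feasible $\m$, the linear voting equations give probabilities in $(0,1)$.

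\head{[Assumption 2]} $\beta n<1$.

\medskip
\noindent The Appendix shows that Assumption 1 is compatible with the high levels of polarization considered below.

\section{Equilibrium and comparative statics}

By Assumption 2, the series $\sum_{k\ge0}(\beta\G^\top)^k$ converges, so $\mathrm{Id}-\beta\G$ is invertible. The \emph{influence} $I_j$ of legislator $j$ is the $j$th entry of $\sum_{k\ge0}(\beta\G^\top)^k\mathbf 1$. Thus $I_j=1+\beta\sum_i g_{ij}I_i\ge1$. Exchanging the order of summation gives, for every vector $z$,
\begin{equation}\label{sum}
\sum_i I_i\Big(z_i-\beta\sum_j g_{ij}z_j\Big)=\sum_j z_j .
\end{equation}
Define
\[
I_P=\sum_{i\in P}I_i,\qquad U_P(\m)=\sum_{i\in P}I_i\,u_i(m_i),\qquad W_0=\max_{\m}\,(U_F+U_A).
\]
The baseline result, Propositions 1 and 2 of DLR, is now immediate. The argument is essentially theirs.

\head{Proposition 1.} \emph{Under Assumptions 1 and 2, for any network, the equilibrium is unique. Investments do not depend on $\sigma$, and $\Q^*$ is strictly increasing, constant, or strictly decreasing in $\sigma$ according as $I_F-I_A$ is positive, zero, or negative.}

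\head{Proof.} System \eqref{vote0} has a unique solution, and \eqref{sum} gives $X_F+X_A=U_F+U_A+\sigma(I_F-I_A)$. The function $U_F+U_A$ is continuous, strictly concave and free of $\sigma$. It has a unique maximizer, and $\Q^*=\frac n2+\theta\,[W_0+\sigma(I_F-I_A)]$. \done

\section{Affective polarization}

Now let each legislator lose $\alpha\ge0$ for every member of the other party who votes as she does. This subtracts $\alpha\sum_{j\in P'}(2v_j-1)$ from \eqref{gain}. We measure affective polarization by $t=2\theta\alpha$.\footnote{In Section 4 of DLR, our $t$ is $\tilde\alpha$ and our $I_P$ is $I^0_P$. Equation \eqref{vote} is their voting equation, rescaled.} The voting equations become
\begin{equation}\label{vote}
x_i-\beta\sum_j g_{ij}x_j=u_i(m_i)+\sigma_P-tX_{P'}\qquad(i\in P).
\end{equation}
We impose the same further restrictions as DLR.

\head{[Assumption 3]} There are no cross-party links, and $0\le t<\hat t\equiv1/\max\{I_F,I_A\}$.

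\medskip
\noindent For $t\in[0,\hat t\,]$, let
\[
D(t)=1-t^2I_FI_A,\qquad W(t)=\max_{\m}\big[(1-tI_A)\,U_F+(1-tI_F)\,U_A\big].
\]
Then $W(0)=W_0$, and $D(t)>0$ for $t<\hat t$. As a maximum of affine functions of $t$ with bounded slopes, $W$ is convex and continuous.

\head{Lemma 1.} \emph{Under Assumptions 1--3, the equilibrium is unique and}
\begin{equation}\label{value}
\Q^*(t)=\frac n2+\theta\,\frac{W(t)+\sigma(I_F-I_A)}{D(t)} .
\end{equation}

\head{Proof.} Without cross-party links, \eqref{sum} holds within each party. Multiplying \eqref{vote} by $I_i$ and summing over each party therefore gives
\[
X_F+tI_FX_A=U_F+\sigma I_F,\qquad X_A+tI_AX_F=U_A-\sigma I_A .
\]
This pair has determinant $D(t)>0$. In the homogeneous version of \eqref{vote} it forces $X_F=X_A=0$, hence $x=\beta\G x$, hence $x=0$. So \eqref{vote} has exactly one solution. Adding $1-tI_A$ times the first equation to $1-tI_F$ times the second yields
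\[
D(t)\,(X_F+X_A)=(1-tI_A)\,U_F+(1-tI_F)\,U_A+\sigma(I_F-I_A).
\]
Both weights are positive, so the right side is strictly concave in $\m$. Maximizing it proves the lemma. \done

Let $V_P=\max_{\m}U_P$, which is attained by spending the whole budget on party $P$. The following is Proposition 5 of DLR.\footnote{Our $\sigma^H$ and $\sigma^L$ are the thresholds $\sigma_2$ and $\sigma_3$ in their proof. The second sum in their printed $\sigma_3$ should run over $F$, as it does in the display from which $\sigma_3$ is derived.}

\head{Proposition 2.} \emph{Suppose Assumptions 1--3 hold.}\\
\textbf{(a)} \emph{$\Q^*$ is strictly increasing in $\sigma$ if and only if $I_F>I_A$.}\\
\textbf{(b)} \emph{$\partial\Q^*/\partial\sigma$ is strictly increasing in $t$ if and only if $I_F>I_A$.}\\
\textbf{(c)} \emph{If every $u_i(0)\ge0$, then $\Q^*(t)<\Q^*(0)$ for all sufficiently small $t>0$.}\\
\textbf{(d)} \emph{$\Q^*(t)>\Q^*(0)$ for all $t$ sufficiently close to $\hat t$ if}
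\begin{itemize}
\item \emph{$I_F>I_A$ and $\sigma>\sigma^H\equiv(W_0-V_F)/I_A$; or}
\item \emph{$I_A>I_F$ and $\sigma<\sigma^L\equiv(V_A-W_0)/I_F$.}
\end{itemize}

\head{Proof.} By \eqref{value}, $\partial\Q^*/\partial\sigma=\theta(I_F-I_A)/D(t)$. Since $D$ is positive and strictly decreasing, (a) and (b) follow.

For the remaining parts, label the parties so that $I_P\ge I_{P'}$, and put $S=W_0+\sigma(I_F-I_A)$. By \eqref{value}, $\Q^*(t)-\Q^*(0)=\theta H(t)/D(t)$, where
\[
H(t)=W(t)-W_0+t^2I_FI_A\,S .
\]
In (c) we have $U_F,U_A\ge0$ and $W_0>0$. Both weights in $W(t)$ are at most $1-tI_{P'}$, so $W(t)\le(1-tI_{P'})W_0$. Hence
\begin{equation}\label{bound}
H(t)\le tI_{P'}\,(tI_PS-W_0),
\end{equation}
which is negative for small $t>0$.

In (d) we have $I_P>I_{P'}$ and $\hat t=1/I_P$. At $\hat t$, the weight on $U_{P'}$ is zero and the weight on $U_P$ is $1-I_{P'}/I_P=D(\hat t\,)>0$. Thus $W(\hat t\,)=D(\hat t\,)V_P$. Also $\sigma(I_F-I_A)=D(\hat t\,)\sigma_PI_P$. So the fraction in \eqref{value} tends to $V_P+\sigma_PI_P$ as $t\uparrow\hat t$. At $t=0$ it equals $W_0+\sigma_P(I_P-I_{P'})$. Therefore
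\begin{equation}\label{limit}
\lim_{t\uparrow\hat t}\Q^*(t)-\Q^*(0)=\theta\,\big[\sigma_PI_{P'}-(W_0-V_P)\big].
\end{equation}
Taking $P=F$ and $P=A$ gives the two cases. \done

Equation \eqref{limit} has a simple reading. As affective polarization approaches its bound, the less influential party drops out of the group's objective. The group is rid of that party's ideology, which is worth $\sigma_PI_{P'}$. It also loses the opportunity to buy that party's votes, which costs $W_0-V_P$. With nonnegative resource-utilities $W_0\ge V_P$, so the exchange can pay only if the party that drops out is the hostile one. In particular $\sigma^L\le0$. The next result shows that intermediate values of $t$ offer no other way to gain.

\head{Proposition 3.} \emph{Suppose Assumptions 1--3 hold and every $u_i(0)\ge0$.}\\
\textbf{(a)} \emph{If $I_F\le I_A$, or if $I_F>I_A$ and $\sigma\le\sigma^H$, then $\Q^*(t)<\Q^*(0)$ for every $t\in(0,\hat t\,)$.}\\
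\textbf{(b)} \emph{If $I_F>I_A$ and $\sigma>\sigma^H$, there is a unique $t^\dagger\in(0,\hat t\,)$ such that $\Q^*(t)<\Q^*(0)$ on $(0,t^\dagger)$ and $\Q^*(t)>\Q^*(0)$ on $(t^\dagger,\hat t\,)$.}

\head{Proof.} If $I_F\le I_A$, then $S\le W_0$. Since $tI_P<1$, the right side of \eqref{bound} is negative on all of $(0,\hat t\,)$.

If $I_F>I_A$, then $S>0$, so $H$ is strictly convex, with $H(0)=0$. Hence $H(t)/t$ is continuous and strictly increasing on $(0,\hat t\,]$. It is negative near $0$ by \eqref{bound}, and at $\hat t$ it has the sign of $\sigma-\sigma^H$ by \eqref{limit}. Both claims follow. \done

\head{Example 1.} Take the empty network with two legislators in party $P$ and one in $P'$. Let $u_i(m)=\sqrt m$, $(\theta,\delta,M)=(0.03,0.3,3)$ and $0<\sigma\le1$. Then $I_P=2$, $I_{P'}=1$ and $\hat t=\frac12$. Assumption 1 holds for all $t<\frac12$ (see the Appendix). By the Cauchy--Schwarz inequality, $V_P=\sqrt6$ and $W(t)^2=3[2(1-t)^2+(1-2t)^2]$, so
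\[
\Q^*(t)=\frac32+\theta\,\frac{\sqrt{9-24t+18t^2}+\sigma_P}{1-2t^2}.
\]
If $P=F$, then $\sigma^H=3-\sqrt6\approx0.55$. At $\sigma=1$ the group gains exactly when $t>t^\dagger\approx0.455$. If $P=A$, then $\sigma^L=\sqrt6-3<0$. The square root is at most $3(1-t)$, which is less than $3(1-2t^2)$ on $(0,\frac12)$. So the group loses at every such $t$, however small $\sigma$ is.

\section{Conclusion}

The effects of polarization in the model of DLR follow from two party-level equations and the single value function $W$. Under Assumptions 1--3 and nonnegative resource-utilities, the comparison with a legislature free of affective polarization is completely determined. The interest group gains only if its allied party is strictly more influential, and it then gains exactly when $\sigma>\sigma^H$ and $t>t^\dagger$. Our treatment of affective polarization, like that of DLR, uses the absence of cross-party links, since this is what allows the two parties to be summed separately.

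\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Ballester, C., Calv\'o-Armengol, A., \& Zenou, Y. (2006). Who's who in networks. Wanted: The key player. \emph{Econometrica}, 74(5), 1403--1417.
\item Battaglini, M., \& Patacchini, E. (2018). Influencing connected legislators. \emph{Journal of Political Economy}, 126(6), 2277--2322.
\item Bonacich, P. (1987). Power and centrality: A family of measures. \emph{American Journal of Sociology}, 92(5), 1170--1182.
\item Das Chaudhury, R., Leister, C. M., \& Rai, B. (2023). Influencing a polarized and connected legislature. \emph{Games and Economic Behavior}, 142, 833--850. arXiv:2205.07486.
\item Golub, B. (2018). Introduction to network games with linear best responses. arXiv:1806.00566.
\item Milgrom, P., \& Segal, I. (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70(2), 583--601.
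\end{list}

\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\noindent The remarks below concern the scope of the assumptions. The proofs of Propositions 1--3 do not depend on them.

\head{Discussion of Assumption 1.} Fix the network, $\beta$, the $u_i$, $M$ and a bounded range for $\sigma$. System \eqref{vote} does not involve $\theta$, and neither do $\sigma^H$, $\sigma^L$ or $t^\dagger$. If $I_F\ne I_A$, then $D>0$ on the closed interval $[0,\hat t\,]$, so the system is nonsingular there. By compactness, $|x_i|\le B$ for some $B$, uniformly in $t$, $\sigma$ and $\m$. Any $\theta<1/(2B)$, with $\delta=\beta/(2\theta)$ and $\alpha=t/(2\theta)$, then satisfies Assumption 1 over the whole range. If $I_F=I_A$, the same holds on each compact subinterval of $[0,\hat t\,)$.

In Example 1, each $|u_i(m_i)\pm\sigma|$ is below $3$. Solving the two party equations gives $|X_{P'}|\le(3+6t)/(1-2t^2)\le12$. Then \eqref{vote} gives $|x_i|\le9$ for $i\in P$. Hence $|q_i-\frac12|\le0.36$ for every legislator.

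Allowing probabilities of $0$ or $1$ creates no further voting equilibria. In that case $x_i$ equals the value prescribed by \eqref{vote}, truncated to $[-\frac1{2\theta},\frac1{2\theta}]$. Let $x$ and $x'$ be two solutions, and put $z_i=|x_i-x_i'|$ and $Z_P=\sum_{i\in P}z_i$. Truncation does not increase distances, so $z_i-\beta\sum_jg_{ij}z_j\le tZ_{P'}$ for $i\in P$. Applying \eqref{sum} within each party gives $Z_P\le tI_PZ_{P'}$. Since $t^2I_FI_A<1$, we get $z=0$. In the baseline model, \eqref{sum} gives $\sum_jz_j\le0$ directly.

\head{The sign condition in Proposition 2(c).} DLR use $u(0)=0$ when they bound voting probabilities from below, and again when they evaluate the limit of $d\Q^*/d\alpha$. Some such condition is needed. Take one legislator in each party, no links, $M=1$, $u(m)=\sqrt m-1$ and small $\theta$. Then $W_0=\sqrt2-2<0$, and $\Q^*(t)=1+\theta W_0/(1+t)$ is strictly increasing in $t$.

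For utilities of arbitrary sign, the usual envelope argument (see Milgrom and Segal, 2002) identifies the relevant condition. Let $\m^t$ attain $W(t)$, and put $K(t)=I_AU_F(\m^t)+I_FU_A(\m^t)$. Optimality of $\m^t$ at $t$ and of $\m^0$ at $0$ gives
\[
-tK(0)\le W(t)-W_0\le-tK(t).
\]
As $t\downarrow0$, every limit point of $\m^t$ maximizes $U_F+U_A$, so $\m^t\to\m^0$ by uniqueness. Hence $H(t)/t\to-K(0)$. The conclusion of Proposition 2(c) therefore holds whenever $K(0)>0$, and is reversed whenever $K(0)<0$. The derivative that DLR take to be negative at $\alpha=0$ equals $-2\theta^2K(0)$, so this covers every case in which their argument applies.

\end{document}
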